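\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\LE}{\mathrm{LE}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\tp}{^{\top}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Two-Sided Approximation of Distribution-Valued Zero-Sum Matrix Games
by Real Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

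\begin{document}
\maketitle

\section*{Abstract}
Game-theoretic risk management uses matrix games whose payoffs are loss
distributions, ranked lexicographically from the largest losses downwards.
The approximation theorem of Rass, K\"onig and Schauer associates with every
such zero-sum game a real game of the same size whose equilibria lie near
lexicographic equilibria. We strengthen this theorem for all $n\times m$
zero-sum games with bounded losses. Lexicographic equilibria are taken in the
stagewise sense: each priority level is played on the optimal strategies of
the previous one. We show that the real game can be chosen to reproduce the
\emph{entire} set of lexicographic equilibria within Hausdorff distance
$\eps$, with integer entries of $O(\log((n+m)/\eps))$ bits, whatever the
distributions are. The converse holds too: every Hausdorff limit of
equilibrium sets of real $n\times m$ games is the lexicographic equilibrium
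set of a distribution-valued $n\times m$ game. We characterize these sets by
two dimension inequalities, and show that each of them is realized
\emph{exactly} by an $n\times m$ game with three loss categories. Two
categories do not suffice.

\section{Introduction}
A defender can seldom express the result of a security measure by one number.
Surveys and simulations produce a distribution of losses, and a cautious
defender compares two such distributions at their upper ends first. Rass,
K\"onig and Schauer \cite{RKS} built a model of advanced persistent threats on
this preference. Their main theorem connects the model to ordinary game
theory. For $\eps,\delta>0$ and an $n\times m$ zero-sum game over loss
distributions, it asserts that some real $n\times m$ game has only equilibria
that are $(\eps,\delta)$-approximate lexicographic equilibria of the given
game \cite[Theorem~14]{RKS}.

This guarantee runs in one direction. The real game may single out one optimal
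defense and conceal all others, although the alternatives matter as soon as
costs or organizational constraints enter the decision. The theorem also gives
no bound on the length of the real payoffs, and does not tell how much richer
the distribution-valued games are than the real ones. We settle these three
points.

\subsection{Related Work}
Saddle points with respect to a lexicographic order need not exist. This goes
back to Fishburn \cite{Fishburn}, and was shown for loss distributions by
B\"urgin, Epperlein and Wirth \cite{BEW}. Lexicographic equilibria were
developed as a replacement by Rass, Wiegele and K\"onig \cite{RWK} and by Rass
et al.\ \cite{Tail}, and the corrected version of \cite{RKS} is stated for
them. We know of no later version of the approximation theorem that recovers
all lexicographic equilibria. Recent work on ordered objectives treats other
questions, such as max-min strategies for pairs of payoffs \cite{Lahiri} and
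compact optimality conditions \cite{Lee}.

Playing a game $B_2$ on the optimal strategies of a game $B_1$ appears in
Mills' formula for the marginal value of $B_1+tB_2$ \cite{Mills}. Weighted
sums of this kind are also the standard tool for nested variational
inequalities and multilevel optimization \cite{LPS,SKM}. They serve to
approach \emph{some} solution of the nested problem.
Section~\ref{sec:example} shows that they can miss other solutions for every
choice of positive weights.

The closest structural results are those of Bohnenblust, Karlin and Shapley
\cite{BKS} and of Gale and Sherman \cite{GS}, who determined the pairs of
polytopes that occur as optimal strategy sets of a real matrix game.
Theorem~\ref{thm:char} is a lexicographic counterpart, and identifies the
closure of their class. Our block matrices follow their idea of building a
game around prescribed solutions (see also \cite{RWK}). We further borrow the
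use of complementary linear systems from Tucker \cite{Tucker}, lifts of
polytopes from the theory of extended formulations \cite{Yannakakis}, and the
analytic center from Sonnevend \cite{Sonnevend}. Normalizing a lift before
rounding it is an idea of Rothvo\ss{} \cite{Rothvoss}, and
Lemma~\ref{lem:closed} is akin to the semicontinuity of the nonnegative rank
\cite{BCR}.

\subsection{Our Contribution}
The question behind this work is the following:
\begin{quote}
\textbf{Can one ordinary matrix game display all the optimal behavior in a
game over loss distributions?}
\end{quote}
We answer it for finite zero-sum games with bounded losses, and for
lexicographic equilibria in the stagewise sense of Definition~\ref{def:le}.
All games below have the same size $n\times m$.
\begin{enumerate}
\item \emph{The approximation can be made two-sided.} Every equilibrium of the
real game is near a lexicographic equilibrium, and every lexicographic
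equilibrium is near an equilibrium of the real game (Theorem~\ref{thm:main}).
\item \emph{It is uniform.} For accuracy $\eps$ in the strategies, integer
payoffs of $O(\log((n+m)/\eps))$ bits suffice. The bound does not depend on
the distributions or on the number of loss categories, and its order in $\eps$
is optimal.
\item \emph{It has a converse.} The sets of lexicographic equilibria are
precisely the limits of equilibrium sets of real games, and two dimension
inequalities characterize them (Theorem~\ref{thm:char}).
\item \emph{Three loss categories remove the error.} Every game has exactly
the same lexicographic equilibria as a game on the scale low, medium, high
(Theorem~\ref{thm:char}). Two categories amount to real payoffs, for which the
error cannot be removed.
\end{enumerate}
Our proofs use neither the theorem of \cite{RKS} nor the encoding by digits on
which its proof rests. Section~\ref{sec:discussion} explains why we avoid that
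encoding.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:example}
introduces an example. Section~\ref{sec:lifts} develops the invariant behind
our results, which are stated in Section~\ref{sec:main} and illustrated in
Section~\ref{sec:application}. Section~\ref{sec:discussion} examines their
limits, and Section~\ref{sec:conclusion} concludes. The two theorems are
proved in the appendix.

\section{Preliminaries and Notation}\label{sec:prelim}
We write $\Delta_n$ for the probability simplex in $\R^n$, $e_i$ for unit
vectors, $\one$ for the all-ones vector and $c\circ x$ for the entrywise
product. Vector inequalities are entrywise, and $x>0$ means that all entries
are positive. Blocks of vectors and matrices may be empty. For a subspace $X$,
let $X_+=\{x\in X:x\geq0\}$. For $P\subseteq\Delta_n$, let
$\cone P=\{\mu p:\mu\geq0,\ p\in P\}$. Throughout, $N=n+m$, and $d_H$ is the
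Hausdorff distance for the norm $\norm{\cdot}_1$.

The defender chooses rows and minimizes, while the attacker chooses columns
and maximizes. The set $\NE(B)$ of equilibria of a real game $B$ is the
product of the two sets of optimal strategies. We use two elementary facts
repeatedly. If each player has a strategy that guarantees the payoff $0$, then
the value is $0$, and the optimal strategies are those with this guarantee.
A vector that is $\geq0$ or $\leq0$ and is orthogonal to a vector $>0$
vanishes.

\subsection{Games over Loss Distributions}
A \emph{distribution-valued game} is an $n\times m$ matrix $A=(F_{ij})$ of
distribution functions of losses in a bounded interval $[1,a]$. A profile
$(p,q)\in\Delta_n\times\Delta_m$ has the outcome
$F(p,q)=\sum_{i,j}p_iq_jF_{ij}$. Since
$\sum_{i,j}|p_iq_j-p'_iq'_j|\leq\norm{p-p'}_1+\norm{q-q'}_1$, we have
\begin{equation}\label{eq:outcome}
\norm{F(p,q)-F(p',q')}_{L^1}\leq(a-1)\norm{(p,q)-(p',q')}_1 .
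\end{equation}

As in \cite{RKS}, distributions are compared by reading their moment sequences
as hyperreal numbers $\phi(F)$. We fix the underlying free ultrafilter. For
categorical losses and for piecewise polynomial densities, the order is
independent of this choice \cite{BEW,Tail}, but we need not confine ourselves
to these cases.

The map $\phi$ is linear on the real span $V$ of the $F_{ij}$. Every totally
ordered real vector space of finite dimension is order isomorphic to some
$\R^d$ with the lexicographic order \cite{HW}. Hence there are linear
functionals $\ell_1,\dots,\ell_d$ on $V$ such that $\phi(G)\geq0$ if and only
if $(\ell_1(G),\dots,\ell_d(G))\geq_{lex}0$. We call the real matrices
$A_k=(\ell_k(F_{ij}))_{i,j}$ the \emph{levels} of $A$. For categorical losses,
$\ell_k$ can be taken as the mass of the $k$-th highest category.

\subsection{Lexicographic Equilibria}
\begin{defn}[Lexicographic Equilibrium]\label{def:le}
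Given $A_1,\dots,A_d\in\R^{n\times m}$, put $P_0=\Delta_n$ and $Q_0=\Delta_m$.
For $k=1,\dots,d$, let $v_k$ be the value of $A_k$ on $P_{k-1}\times Q_{k-1}$,
and put
\begin{align*}
P_k&=\{p\in P_{k-1}:p\tp A_kq\leq v_k\text{ for all }q\in Q_{k-1}\},\\
Q_k&=\{q\in Q_{k-1}:p\tp A_kq\geq v_k\text{ for all }p\in P_{k-1}\}.
\end{align*}
The set of \emph{lexicographic equilibria} is
$\LE(A_1,\dots,A_d)=P_d\times Q_d$. If the $A_k$ are the levels of $A$, we
denote it by $\LE(A)$.
\end{defn}

By the minimax theorem, all these sets are nonempty polytopes, and
$p\tp A_kq=v_k$ on $P_k\times Q_k$. The set $\LE(A)$ does not depend on the
choice of the functionals. Indeed, the outcomes of $P_{k-1}\times Q_{k-1}$ lie
in one coset of $V_{k-1}=\bigcap_{i<k}\ker\ell_i$. So stage $k$ depends only
on the restriction of $\ell_k$ to $V_{k-1}$, up to a positive factor. If this
restriction is zero, the stage changes nothing. Otherwise the order determines
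it up to such a factor, since the half-space $\ell_k\geq0$ of $V_{k-1}$ is the
closure of $\{G\in V_{k-1}:\phi(G)\geq0\}$.

\begin{rem}\label{rem:realize}
Every list $A_1,\dots,A_d$ is realized by a game with losses in
$\{1,\dots,d+1\}$. In entry $(i,j)$, give the $k$-th highest category the mass
$\frac1{d+1}+\tau(A_k)_{ij}$, for $k\leq d$ and a small $\tau>0$, and give the
lowest category the remaining mass. The last level is constant on
$P_d\times Q_d$, so this game has the lexicographic equilibria
$\LE(A_1,\dots,A_d)$.
\end{rem}

\begin{rem}\label{rem:deviation}
In \cite{Tail}, the concept is approached through unilateral deviations. Say
that $(p^*,q^*)$ has the \emph{deviation property} if, whenever
$p\tp A_kq^*<(p^*)\tp A_kq^*$, there are $i<k$ and $q\in\Delta_m$ with
$p\tp A_iq>(p^*)\tp A_iq^*$, and symmetrically for the attacker. Every profile
in $P_d\times Q_d$ has this property: such a $p$ lies outside $P_{k-1}$, and
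we may take the first $i$ with $p\notin P_i$. For $d\leq2$ the two notions
agree, because the strategies that cannot be punished in level $1$ are those
in $P_1$ and $Q_1$. For more levels, Definition~\ref{def:le} can be strictly
more demanding (Section~\ref{sec:discussion}).
\end{rem}

\section{A Running Example}\label{sec:example}
Suppose that six experts rate three defenses against two attacks, with the
votes shown in Table~\ref{tbl:votes}.

\begin{table}[h!]
\centering
\caption{\textbf{Numbers of votes for (low, medium, high) loss}}
\label{tbl:votes}
\begin{tabular}{|l|c|c|}
\hline
 & attack 1 & attack 2\\\hline
defense 1 & $(2,2,2)$ & $(2,2,2)$\\\hline
defense 2 & $(1,3,2)$ & $(4,1,1)$\\\hline
defense 3 & $(3,1,2)$ & $(2,1,3)$\\\hline
\end{tabular}
\end{table}

Up to a positive factor and an additive constant, the levels for high and
medium loss are
\begin{equation}\label{eq:example}
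A_1=\begin{pmatrix}0&0\\0&-1\\0&1\end{pmatrix},\qquad
A_2=\begin{pmatrix}0&0\\1&-1\\-1&-1\end{pmatrix}.
\end{equation}
The first stage leaves $P_1=\{p\in\Delta_3:p_3\leq p_2\}$ and $Q_1=\{e_1\}$.
The second gives
\[
\LE(A)=\{p\in\Delta_3:p_2=p_3\}\times\{e_1\}.
\]
In particular, it is optimal to use defense~1 alone.

No expected-utility game reveals this. A strictly increasing score on the three
categories leads, up to a constant, to $w_1A_1+w_2A_2$ with $w_1,w_2>0$. For
small $s>0$, the strategy $(0,\frac{1-s}2,\frac{1+s}2)$ has negative payoff
against both attacks. The value is therefore negative, and no optimal strategy
puts any weight on the zero row.

Moreover, no real $3\times2$ game $B$ has $\NE(B)=\LE(A)$. Since $e_1$ would
be optimal for the attacker and $(\frac13,\frac13,\frac13)$ for the defender,
the first column of $B$ would be constant and equal to the value $v$. The
optimal defenses would form the set $\{p\in\Delta_3:p\tp Be_2\leq v\}$, which
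is never a chord through the interior of the triangle.

\section{Describing Sets of Optimal Strategies}\label{sec:lifts}
We measure a set of strategies by the size of a linear system that describes
it with the help of hidden nonnegative variables.

\begin{defn}[Lift]\label{def:lift}
Let $S$ be a finite set of coordinates. Let those in a subset $I\subseteq S$
carry distinct labels from $\{1,\dots,n\}$, and call the others \emph{hidden}.
The map $\pi_I:\R^S\to\R^n$ keeps the coordinates in $I$ and fills the
remaining positions with zeros. A subspace $X\subseteq\R^S$ is a \emph{lift}
of a nonempty polytope $P\subseteq\Delta_n$ if $\pi_I(X_+)=\cone P$. Its
\emph{type} is $(\alpha,\beta)=(\dim X,\,|S|-\dim X)$. The lift is
\emph{reduced} if it contains a vector $>0$, and $\pi_Ix\neq0$ for all nonzero
$x\in X_+$.
\end{defn}

For the attacker, we write $Q,Y,T,J,\alpha',\beta'$ in place of
$P,X,S,I,\alpha,\beta$, and take $S$ and $T$ disjoint.

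\begin{defn}[Admissible Pair]\label{def:admissible}
Nonempty polytopes $P\subseteq\Delta_n$ and $Q\subseteq\Delta_m$ form an
\emph{admissible pair} if they have lifts whose types satisfy
\begin{equation}\label{eq:count}
\alpha+\beta'\leq n\qquad\text{and}\qquad\alpha'+\beta\leq m.
\end{equation}
\end{defn}

Intuitively, a player needs one action for each of its own degrees of freedom,
and one for each equation that it imposes on the opponent.

\begin{lem}\label{lem:reduced}
Every admissible pair has reduced lifts with equality in both parts of
\eqref{eq:count}. For these, $|S|+|T|=N$.
\end{lem}
\begin{proof}
First intersect $X$ with the coordinate space on the union of the supports of
the vectors in $X_+$, and discard the other coordinates. This keeps $X_+$ and
increases neither the dimension nor the number of defining equations. Now $X$
contains a vector $>0$.

Next choose $x^\infty\in X_+\cap\ker\pi_I$ with largest support $S^\infty$,
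and project $X$ by deleting the coordinates in $S^\infty$, all of which are
hidden. A nonnegative vector $\bar x$ of the projection has a preimage in
$X_+$, obtained from any preimage by adding a large multiple of $x^\infty$. So
the projection is again a lift. If $\pi_I\bar x=0$, this preimage is supported
in $S^\infty$, and hence $\bar x=0$. Thus the new lift is reduced. The
dimension has dropped by a number between $0$ and $|S^\infty|$, so neither
$\alpha$ nor $\beta$ has increased.

Treat $Y$ in the same way. Finally, appending a hidden copy of a coordinate
keeps a lift reduced, keeps its dimension and raises its codimension by one.
This turns both inequalities into equalities.
\end{proof}

The key observation is that a stage of Definition~\ref{def:le} merely
redistributes coordinates between the two players.

\begin{prop}\label{prop:invariant}
Let $(P,Q)$ be admissible, and let $P^*,Q^*$ be the sets of optimal strategies
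of a real $n\times m$ matrix $B$ played on $P\times Q$. Then $(P^*,Q^*)$ is
admissible. Consequently, all pairs $(P_k,Q_k)$ in Definition~\ref{def:le} are
admissible.
\end{prop}
\begin{proof}
Take lifts $X,Y$ that satisfy \eqref{eq:count}. Let $v$ be the value of $B$ on
$P\times Q$, and put $G=\pi_I\tp(B-v\one\one\tp)\pi_J\in\R^{S\times T}$.
Consider the following subspaces of $\R^S\times\R^T$:
\[
W=\{(x,s):x\in X,\ s+G\tp x\in Y^\perp\},\qquad
W'=\{(r,y):y\in Y,\ r-Gy\in X^\perp\}.
\]
They are orthogonal, since $x\tp r=x\tp Gy=-s\tp y$. Their dimensions are
$\alpha+\beta'$ and $\alpha'+\beta$, which add up to $|S|+|T|$. Hence
$W'=W^\perp$.

By Farkas' lemma, the dual cone of $Y_+$ is $Y^\perp+\R^T_+$. Thus $x\in X_+$
extends to a vector $(x,s)\in W_+$ if and only if $x\tp Gy\leq0$ for all
$y\in Y_+$, that is, if and only if $\pi_Ix\in\cone P^*$. So $W$ is a lift of
$P^*$, with all coordinates outside $I$ hidden. Likewise, $W^\perp$ is a lift
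of $Q^*$, with all coordinates outside $J$ hidden.

Let $S^*$ be the union of the supports of the vectors in $W_+$, and let $T^*$
be its complement in $S\cup T$. By orthogonality, all vectors of
$(W^\perp)_+$ are supported in $T^*$. Hence $X^*=W\cap\R^{S^*}$ and
$Y^*=W^\perp\cap\R^{T^*}$, as subspaces of $\R^{S^*}$ and $\R^{T^*}$, are
lifts of $P^*$ and $Q^*$. The projection of $W$ to $\R^{T^*}$ has kernel
$X^*$, and its image has the orthogonal complement $Y^*$ in $\R^{T^*}$.
Therefore
\[
\dim X^*+\codim Y^*=\dim W=\alpha+\beta'\leq n.
\]
Symmetrically, $\dim Y^*+\codim X^*=\dim W^\perp\leq m$.

The last claim follows by induction, because $\Delta_n$ and $\Delta_m$ have
the lifts $\R^n$ and $\R^m$, of types $(n,0)$ and $(m,0)$.
\end{proof}

\section{Approximation by Real Games}\label{sec:main}
\begin{defn}[Two-Sided Approximation]\label{def:twosided}
As in \cite[Definition~11]{RKS}, call two profiles
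\emph{$(\eps,\delta)$-close} if they differ by less than $\eps$ in
$\norm{\cdot}_\infty$ and their outcomes in $A$ differ by less than $\delta$
in $L^1$. A real $n\times m$ game $B$ is a \emph{two-sided
$(\eps,\delta)$-approximation} of $A$ if
\begin{enumerate}
\item every profile in $\NE(B)$ is $(\eps,\delta)$-close to one in $\LE(A)$,
and
\item every profile in $\LE(A)$ is $(\eps,\delta)$-close to one in $\NE(B)$.
\end{enumerate}
\end{defn}

Condition~1 is the conclusion of the approximation theorem in \cite{RKS}. By
Remark~\ref{rem:deviation}, it also yields that conclusion if lexicographic
equilibria are defined by the deviation property.

\begin{thm}[Two-Sided Approximation Theorem]\label{thm:main}
Let $A$ be an $n\times m$ distribution-valued zero-sum game with losses in
$[1,a]$. Let $\eps,\delta>0$, and put $\eta=\min\{1,\eps,\delta/a\}$. Then
there is a matrix $B\in\Z^{n\times m}$ with
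\[
d_H\bigl(\NE(B),\LE(A)\bigr)<\eta\qquad\text{and}\qquad
\max_{i,j}|B_{ij}|\leq N\left(\frac{74N^2}{\eta}\right)^6 .
\]
In particular, $B$ is a two-sided $(\eps,\delta)$-approximation of $A$.
\end{thm}

The second theorem shows that no other compact sets can be approximated in
this way, and that one additional level makes the approximation exact.

\begin{thm}[Characterization Theorem]\label{thm:char}
For a nonempty compact set $\E\subseteq\Delta_n\times\Delta_m$, the following
are equivalent.
\begin{enumerate}
\item[(a)] $\E=\LE(A)$ for an $n\times m$ distribution-valued game $A$.
\item[(b)] $\E=\LE(A)$ for an $n\times m$ game $A$ with losses in
$\{1,2,3\}$.
\item[(c)] For every $\eps>0$, some $B\in\R^{n\times m}$ satisfies
$d_H(\NE(B),\E)<\eps$.
\item[(d)] There are $B_1,B_2\in\R^{n\times m}$ with $\LE(B_1,B_2)=\E$ and
\[
d_H\bigl(\NE(B_1+tB_2),\E\bigr)=O(t)\qquad\text{as }t\downarrow0,
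\]
where the implied constant may depend on $B_1$ and $B_2$.
\item[(e)] $\E=P\times Q$ for an admissible pair $(P,Q)$.
\end{enumerate}
\end{thm}

\section{Example Application}\label{sec:application}
In the running example, the chord has the lift $\{p\in\R^3:p_2=p_3\}$ of type
$(2,1)$. The attacker's set $\{e_1\}$ has the lift
$\{(q_1,q_1):q_1\in\R\}$ of type $(1,1)$, whose second coordinate is hidden.
Both parts of \eqref{eq:count} hold with equality. The construction in
Lemma~\ref{lem:pencil} yields
\[
B_1+tB_2=\begin{pmatrix}0&0\\t&-1\\-t&1\end{pmatrix},\qquad
\NE(B_1+tB_2)=\{p\in\Delta_3:p_2=p_3\}\times
\Bigl\{\Bigl(\frac1{1+t},\frac t{1+t}\Bigr)\Bigr\}.
\]
All optimal defenses are retained, and the Hausdorff error is $2t/(1+t)$.

Hidden coordinates also give sets that are far more complicated than those of
real games. Let $n=2k$ and $m=2k+1$. Let $P\subseteq\Delta_n$ be a
$k$-dimensional cross-polytope, and let $U$ be the $n\times n$ matrix whose
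columns are its vertices. Then $\{(Uz,z):z\in\R^n\}$ is a lift of $P$ of type
$(n,n)$, and $\{e_1\}$ has a lift of type $(1,0)$. By Theorem~\ref{thm:char},
$P\times\{e_1\}$ is a set of lexicographic equilibria. Here $P$ has $2^k$
facets, whereas the optimal defenses of a real $n\times m$ game are cut out by
$4k+1$ inequalities. Theorem~\ref{thm:main} applies nevertheless. The
geometric reason is that $P$ is a limit of thin simplices of higher dimension.

\section{Discussion}\label{sec:discussion}

\begin{quote}\textbf{Can the error be removed with real payoffs?}\end{quote}
Not in general, by Section~\ref{sec:example}. A game with two loss categories
has only one effective level, so three categories are also the minimum in
Theorem~\ref{thm:char}(b). Even condition~1 of Definition~\ref{def:twosided}
alone cannot be met without error. Extend \eqref{eq:example} by a third level
with payoff $p_1$. The only lexicographic equilibrium is then
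$((0,\frac12,\frac12),e_1)$. In a real game with this equilibrium, rows 2 and
3 both pay the value in column~1, and one of them pays at most the value in
column~2. That row is a further optimal strategy.

\begin{quote}\textbf{Can the payoffs be made shorter?}\end{quote}
For fixed $n$ and $m$, the bound of Theorem~\ref{thm:main} is
$O(\log(1/\eps))$ bits for accuracy $\eps$ in the strategies. This order is
needed already for $n=m=2$. Every point of $\Delta_2$ has a lift of type
$(1,1)$, so every single profile is the set $\LE(A)$ of some game. There are
at least $1/(4\eps^2)$ profiles at mutual $\norm{\cdot}_\infty$-distance
$2\eps$ or more, and they require different matrices. Integer entries bounded
by $b$ can thus suffice only if $(2b+1)^4\geq1/(4\eps^2)$.

\begin{quote}\textbf{Why not concatenate the digits of the levels?}\end{quote}
The last step of the proof in \cite{RKS} writes the lexicographic coordinates
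into blocks of digits of equal length, which amounts to weights
$1,t,t^2,\dots$. For small $t$ this preserves the order of the matrix entries,
but that alone does not give condition~1. Extend \eqref{eq:example} by the
level $A_3$ with payoff $(p_2+p_3)/2$. Then $(e_1,e_1)$ is the only
lexicographic equilibrium, and also the only profile with the deviation
property. In $A_1+tA_2+t^2A_3$ with $0<t<1$, the strategy
$(0,\frac{1-s}2,\frac{1+s}2)$ with $s=t/(1+t)$ pays $t^2/2-t^2/(1+t)<0$
against both columns. So every equilibrium of the encoded game has $p_1=0$.
Our matrices are instead built from lifts of the equilibrium set, and are not
obtained by scoring each entry separately.

\begin{quote}\textbf{Is the stagewise definition needed?}\end{quote}
It is needed for condition~2. Consider the levels
\[
A_1=\begin{pmatrix}0&0\\0&0\\1&1\end{pmatrix},\qquad A_2=-A_1,\qquad
A_3=\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix}.
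\]
Level~1 rules out row~3. Under the deviation property, this row still counts
as a punishment in level~2 for every move of the attacker. The property
therefore only requires that $p_3=0$ and that $p$ be a best reply in $A_3$
among the first two rows. It holds for $(e_1,e_2)$ and $(e_2,e_1)$, but fails
in a neighborhood of $(e_1,e_1)$. Such a set is not a limit of products, so no
two-sided theorem can hold for it.

\section{Conclusion}\label{sec:conclusion}
For zero-sum matrix games of a fixed size with bounded losses, the sets of
stagewise lexicographic equilibria form exactly the closure of the classical
equilibrium sets. A real game with short integer payoffs therefore represents
all optimal behavior up to any prescribed error. The passage to the closure is
complete after two priority levels: a loss scale finer than low, medium and
high may change the solution of a particular model, but it produces no new
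solution sets.

\section*{Appendix: Proofs of Theorems \ref{thm:main} and \ref{thm:char}}
We first put lifts into a position in which they tolerate perturbations. For a
subspace $X\subseteq\R^S$ and a vector $c\in\R^S_+$, let
\[
\Pi(X,c)=\Bigl\{\frac{c\circ x}{c\tp x}:x\in X_+,\ c\tp x>0\Bigr\}.
\]
Call $(X,c)$ \emph{centered} if $\one\in X$ and $c\tp x=\one\tp x/|S|$ for all
$x\in X$. In this case $\norm c_1=1$.

\begin{lem}\label{lem:center}
If $P$ has a reduced lift of dimension $\alpha$ in $\R^S$, with labeled
coordinates $I$, then $P=\pi_I\Pi(X,c)$ for a centered pair with
$X\subseteq\R^S$, $\dim X=\alpha$ and $c$ supported in $I$.
\end{lem}
\begin{proof}
Let $X^0$ be the lift. As it is reduced, the set
$\{x\in X^0_+:\sum_{i\in I}x_i=1\}$ is compact and contains a vector $>0$. Let
$x^0>0$ maximize $\prod_sx_s$ on it. By the Lagrange condition, there is a
number $\mu$ with $\sum_{s}x_s/x^0_s=\mu\sum_{i\in I}x_i$ for all $x\in X^0$.
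Substituting $x=x^0$ gives $\mu=|S|$. Take $X=\diag(x^0)^{-1}X^0$, and let $c$
agree with $x^0$ on $I$ and vanish elsewhere.
\end{proof}

Two subspaces have \emph{gap at most $\gamma$} if every vector $x$ of either
one has Euclidean distance at most $\gamma\norm x_2$ from the other. Gaps obey
the triangle inequality, since orthogonal projections do not increase norms.

\begin{lem}\label{lem:stable}
Let $(X,c)$ be centered, $|S|\leq N$ and $0<\gamma\leq1/(12N)$. Suppose that
$\tilde X$ and $X$ have gap at most $\gamma$, that $\tilde c\geq0$, and that
$\norm{\tilde c-c}_\infty\leq\gamma$. Then $\tilde X$ contains a vector $>0$,
and
\[
d_H\bigl(\Pi(X,c),\Pi(\tilde X,\tilde c)\bigr)\leq12N\gamma .
\]
\end{lem}
\begin{proof}
Let $x\in X_+$ with $\norm x_1=1$. The vector $x+2\gamma\one\in X$ has norm
less than $2$, so some $\tilde x\in\tilde X$ differs from it by less than
$2\gamma$ in every entry. Then $\tilde x>0$ and
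$\norm{\tilde x-x}_\infty\leq4\gamma$.

Conversely, let $\tilde x\in\tilde X_+$ with $\norm{\tilde x}_1=1$. Take a
vector of $X$ within distance $\gamma$ and add $\gamma\one$. The result
$x\in X$ satisfies $x\geq\tilde x$ and $\norm{\tilde x-x}_\infty\leq2\gamma$.

In both cases we have nonzero vectors $x\in X_+$ and $\tilde x\in\tilde X_+$
with $\norm{\tilde x-x}_\infty\leq4\gamma\norm x_1$, and hence
$\norm{\tilde x}_1\leq2\norm x_1$. Since $\norm c_1=1$ and
$\norm x_1=|S|\,c\tp x$,
\[
\norm{c\circ x-\tilde c\circ\tilde x}_1
\leq\norm{x-\tilde x}_\infty+\gamma\norm{\tilde x}_1
\leq6\gamma\norm x_1\leq6N\gamma\norm{c\circ x}_1 .
\]
In particular, $\tilde c\circ\tilde x\neq0$. The claim follows from
$\norm{y/\norm y_1-z/\norm z_1}_1\leq2\norm{y-z}_1/\norm y_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition~\ref{prop:invariant}, $\LE(A)=P\times Q$ for an admissible
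pair. Take lifts as in Lemma~\ref{lem:reduced}, and let $(X,c)$ be the
centered pair that Lemma~\ref{lem:center} provides for $P$. Put
\[
K=\lceil73N^2/\eta\rceil\leq74N^2/\eta,\qquad\kappa=\min\{\beta,\beta'\}.
\]
Both $\alpha+\beta=|S|$ and $\alpha+\beta'=n$ are at least $|I|$. So we can
partition $S$ into $S_0\supseteq I$ and $S_1$, with $|S_0|=\alpha+\kappa$ and
$|S_1|=\beta-\kappa$.

\emph{Step 1: expressing the coordinates in $S_1$ by those in $S_0$.} Write an
orthonormal basis of $X$ as the columns of a matrix $U$, with row blocks $U_0$
and $U_1$ for $S_0$ and $S_1$. By the singular value decomposition, we can
choose the basis so that $U_0=O\Sigma$, where $O$ has $\alpha$ orthonormal
columns and $\Sigma\geq0$ is diagonal. Let $\hat U$ arise from $U$ by
replacing $U_0$ with $O(\Sigma+\Id/K)$, and let $\hat X$ be its column space.
For all $z$, we have $\|Uz-\hat Uz\|_2=\norm z_2/K$ and
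$\norm z_2=\norm{Uz}_2\leq\|\hat Uz\|_2$. So $X$ and $\hat X$ have gap at most
$1/K$.

Choose $C$ with $\kappa$ orthonormal rows and $CO=0$, and put
$D=U_1(\Sigma+\Id/K)^{-1}O\tp$. Then
\[
\hat X=\ker Z,\qquad Z=\begin{pmatrix}C&0\\-D&\Id\end{pmatrix}.
\]
In absolute value, the entries of $C$ are at most $1$ and those of $D$ are at
most $K$. Since $CD\tp=0$, the matrix $ZZ\tp$ is block diagonal with blocks
$\Id$ and $\Id+DD\tp$. Thus all singular values of $Z$ are at least $1$.

\emph{Step 2: rounding.} Round the entries of $C$ and $D$ towards zero to
multiples of $1/K$. Call the results $\tilde C,\tilde D$, form $\tilde Z$
accordingly, and put $\tilde X=\ker\tilde Z$. The operator norm of
$Z-\tilde Z$ is at most $N/K\leq1/2$. So the singular values of $\tilde Z$ are
at least $1/2$, and $\tilde C$ has independent rows. A vector $x\in\hat X$ has
distance at most $2\|\tilde Zx\|_2\leq(2N/K)\norm x_2$ from $\tilde X$. A
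vector $x\in\tilde X$ has distance at most $\norm{Zx}_2\leq(N/K)\norm x_2$
from $\hat X$. Hence $X$ and $\tilde X$ have gap at most
$\gamma=3N/K\leq1/(12N)$.

For $s\in S_0$, put $k_s=\lceil K/\max\{c_s,1/K\}\rceil\in[K,K^2]$ and
$\tilde c_s=K/k_s$. For $s\in S_1$, put $\tilde c_s=0=c_s$. If $s\in S_0$ and
$c_s\leq1/K$, then $\tilde c_s=1/K$. If $c_s>1/K$, then
$0\leq c_s-\tilde c_s\leq c_s/k_s\leq1/K$. So
$\norm{\tilde c-c}_\infty\leq\gamma$, and Lemma~\ref{lem:stable} applies.

The matrices $\bar C=K\tilde C\diag(k)$ and $\bar D=K\tilde D\diag(k)$ are
integral, with entries bounded by $K^3$ and $K^4$. Viewed in $\R^{S_0}$, the
set $\Pi(\tilde X,\tilde c)$ is
\[
\tilde P=\{p\in\R^{S_0}_+:\one\tp p=1,\ \bar Cp=0,\ \bar Dp\geq0\}.
\]
Lemma~\ref{lem:stable} gives $d_H(P,\tilde P)\leq36N^2/K$, as well as a vector
$p^0>0$ with $\bar Cp^0=0$ and $\bar Dp^0>0$. For the attacker, the same steps
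with the same $\kappa$ produce $T_0,T_1,\bar C',\bar D',\tilde Q$ and $q^0$.

\emph{Step 3: the game.} Let
\[
B=\begin{pmatrix}\bar C\tp\bar C'&-\bar D\tp\\ \bar D'&0\end{pmatrix},
\]
with rows indexed by $S_0\cup T_1$ and columns by $T_0\cup S_1$. There are
$(\alpha+\kappa)+(\beta'-\kappa)=n$ rows, and likewise $m$ columns. Number
them so that the elements of $I$ and $J$ keep their labels. The entries of $B$
are integers bounded by $NK^6$. The payoff of $(p,u)$ against $(q,w)$ is
\[
(\bar Cp)\tp(\bar C'q)-w\tp\bar Dp+u\tp\bar D'q .
\]
The strategies $(p,0)$ with $p\in\tilde P$ and $(q,0)$ with $q\in\tilde Q$
guarantee $0$, so they are optimal.

Conversely, let $(p,u)$ be optimal. Playing it against $(q^0,0)$ gives
$u\tp\bar D'q^0\leq0$, so $u=0$. The columns in $S_1$ give $\bar Dp\geq0$.
The columns in $T_0$ give $(\bar C')\tp\bar Cp\leq0$. This vector is
orthogonal to $q^0$, so it vanishes. As $\bar C'$ has independent rows,
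$\bar Cp=0$, and $p\in\tilde P$. The attacker's side is symmetric. Therefore
$\NE(B)=\tilde P\times\tilde Q$, and
\[
d_H\bigl(\NE(B),\LE(A)\bigr)\leq72N^2/K<\eta .
\]
The last assertion of the theorem follows from \eqref{eq:outcome}.
\end{proof}

Theorem~\ref{thm:char} needs two more lemmas.

\begin{lem}\label{lem:closed}
If $(P^\nu,Q^\nu)$ are admissible pairs and $P^\nu\times Q^\nu$ converges in
$d_H$ to a compact set $\E$, then $\E=P\times Q$ for an admissible pair.
\end{lem}
\begin{proof}
By Lemmas~\ref{lem:reduced} and~\ref{lem:center}, we can represent $P^\nu$ by
a centered pair $(X^\nu,c^\nu)$ on at most $N$ coordinates, and similarly
$Q^\nu$, with types that satisfy \eqref{eq:count}. Rename the hidden
coordinates and pass to a subsequence, so that $S,I,T,J$ and the types do not
depend on $\nu$. By compactness, we may also assume that $c^\nu\to c$ and that
the orthogonal projections onto $X^\nu$ converge to the projection onto a
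subspace $X$ of the same dimension. The pair $(X,c)$ is centered, since this
is a closed condition. Lemma~\ref{lem:stable} shows that $P^\nu$ converges to
the polytope $P=\pi_I\Pi(X,c)$.

Multiply each coordinate $i$ of $X$ with $c_i>0$ by $c_i$, and declare all
other coordinates hidden. The result is a lift of $P$ of the same type as
before. The same argument applies to $Q^\nu$, and yields a limit $Q$. So
$(P,Q)$ is admissible, and $\E=P\times Q$.
\end{proof}

\begin{lem}\label{lem:pencil}
For every admissible pair $(P,Q)$, there are $B_1,B_2\in\R^{n\times m}$ with
$\LE(B_1,B_2)=P\times Q$ and $d_H(\NE(B_1+tB_2),P\times Q)=O(t)$ as
$t\downarrow0$.
\end{lem}
\begin{proof}
\emph{Step 1: coordinates.} Take lifts as in Lemma~\ref{lem:reduced}. Write
the projection of $X$ to $\R^I$ as $\ker H$, where $H$ has $r$ independent
rows. Let $h=\dim(X\cap\ker\pi_I)$, and choose $h$ hidden coordinates that
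form a coordinate system on this space. On $X$, the other $\rho$ hidden
coordinates are linear functions of the labeled and the chosen ones. Thus
\[
X=\{(p,f,Mp+Lf):p\in\ker H,\ f\in\R^h\},\qquad
\alpha=|I|-r+h,\qquad\beta=r+\rho,
\]
for suitable matrices $M$ and $L$. As $X$ is reduced, there are $p^0,f^0$ with
\begin{equation}\label{eq:slater}
p^0>0,\qquad f^0>0,\qquad Hp^0=0,\qquad Mp^0+Lf^0>0,
\end{equation}
and moreover
\begin{equation}\label{eq:proper}
f\geq0\text{ and }Lf\geq0\quad\text{imply}\quad f=0 .
\end{equation}
By compactness of $\{f\geq0:\norm f_1=1\}$, it follows from \eqref{eq:proper}
that
\begin{equation}\label{eq:bounded}
f\geq0\text{ and }Mp+Lf\geq0\quad\text{imply}\quad\norm f_1=O(\norm p_1).
\end{equation}
By Farkas' lemma, a vector $p\geq0$ in $\ker H$ lies in $\cone P$ if and only
if
\begin{equation}\label{eq:farkas}
w\tp Mp\geq0\quad\text{for all }w\geq0\text{ with }L\tp w\leq0 .
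\end{equation}
The corresponding data for $Q$ are $H',M',L',r',h',\rho'$ and $q^0,g^0$.

Exchanging the players replaces each matrix by its negative transpose, so we
may assume $\sigma=r-r'\geq0$. Equality in \eqref{eq:count} now reads
\[
n=|I|+(h+\rho'-\sigma),\qquad m=|J|+h'+\rho+\sigma .
\]
In particular, $h+\rho'\geq\sigma$. For $z\in\R^{h+\rho'}$, let $z_{\leq}$
consist of the first $\sigma$ entries and $z_{>}$ of the others. Split $H$
into blocks $H_1$ with $r'$ rows and $H_2$ with $\sigma$ rows. Choose $R$ with
$H_1R=0$ and $H_2R=\Id$. Replacing $M$ by $M-MRH_2$ does not change $X$, so we
may assume $MR=0$.

\emph{Step 2: the game.} Write the vectors of the two players as
\[
x=(p,\xi)\in\R^I\times\R^{h+\rho'-\sigma}=\R^n,\qquad
y=(q,g,w,\lambda)\in\R^J\times\R^{h'}\times\R^\rho\times\R^\sigma=\R^m,
\]
and identify $p$ with $(p,0)$ and $q$ with $(q,0,0,0)$. To each $x$, associate
vectors $f\in\R^h$ and $u\in\R^{\rho'}$ through the equation
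\[
(f,u)=(H_2p,\xi)\in\R^{h+\rho'} .
\]
In this way, the $\sigma$ surplus equations of $P$ stand in for $\sigma$
missing rows. The vector $\Psi z=(Rz_{\leq},z_{>})\in\R^n$ has $(f,u)=z$,
$H_1p=0$ and $Mp=0$. Define $B(t)=B_1+tB_2$ by
\[
x\tp B(t)y=(H_1p)\tp H'q-w\tp(tMp+Lf)+u\tp(tM'q+L'g)-\lambda\tp H_2p .
\]
Put $x^t=p^0+t\Psi(f^0,0)$. From now on, $t\geq0$ is so small that the
$p$-part of $x^t$ is at least $p^0/2$. Then $x^t\geq0$.

\emph{Step 3: optimal strategies of $B(t)$.} Let $x\geq0$. The condition
$B(t)\tp x\leq0$ means
\[
(H')\tp H_1p+t(M')\tp u\leq0,\qquad(L')\tp u\leq0,\qquad tMp+Lf\geq0,\qquad
H_2p\geq0 .
\]
The last inequality gives $(f,u)\geq0$. Multiply the first by $q^0$ and the
second by $tg^0$, and add. This gives $tu\tp(M'q^0+L'g^0)\leq0$, so $tu=0$.
Then $(H')\tp H_1p\leq0$ is orthogonal to $q^0$, so it vanishes, and
$H_1p=0$. Hence the cone $\{x\geq0:B(t)\tp x\leq0\}$ is contained in
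\[
\mathcal D_t=\{x:\ p,f,u\geq0,\ H_1p=0,\ tu=0,\ (L')\tp u\leq0,\
tMp+Lf\geq0\},
\]
and the reverse inclusion is immediate.

Let $y\geq0$, and put $z=(-L\tp w,\ tM'q+L'g)\in\R^{h+\rho'}$. The condition
$B(t)y\geq0$ means
\[
H_1\tp H'q+H_2\tp(z_{\leq}-\lambda)-tM\tp w\geq0,\qquad z_{>}\geq0 .
\]
It implies
$0\leq(x^t)\tp B(t)y=-tw\tp(Mp^0+Lf^0)-t\lambda\tp(f^0,0)_{\leq}$, so $tw=0$
by \eqref{eq:slater}. The left side of the first inequality is then orthogonal
to $p^0$, so it vanishes. As $H$ has independent rows, $H'q=0$ and
$\lambda=z_{\leq}$. Hence the cone $\{y\geq0:B(t)y\geq0\}$ is contained in
\[
\mathcal A_t=\{y:\ q,g,w\geq0,\ H'q=0,\ tw=0,\ z\geq0,\ \lambda=z_{\leq}\},
\]
and again the reverse inclusion is immediate.

The cone $\mathcal D_t$ contains $x^t$, and $\mathcal A_t$ contains a vector
with $(q,g,w)=(q^0,tg^0,0)$. So $B(t)$ has value $0$, and
$\mathcal D_t,\mathcal A_t$ are the cones over its optimal strategies.

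\emph{Step 4: convergence.} Let $t>0$, so that $u=0$ on $\mathcal D_t$ and
$w=0$ on $\mathcal A_t$. The cone $\mathcal A_t$ consists of the vectors
\[
\bigl(q,\ t\hat g,\ 0,\ t(0,M'q+L'\hat g)_{\leq}\bigr)\quad\text{with}\quad
(q,\hat g,M'q+L'\hat g)\in Y_+ .
\]
Here $q$ ranges over $\cone Q$. By \eqref{eq:bounded} for $Q$, the vector
differs from $q$ by $O(t\norm q_1)$. After normalization, the attacker's
optimal set is thus within $O(t)$ of $Q$ in $d_H$.

Let $x\in\mathcal D_t$ with $\norm x_1=1$, and put $\hat f=f/t$. By
\eqref{eq:bounded}, $\hat f=O(1)$. The vector $\bar p=x-t\Psi(\hat f,0)$ lies
in $\ker H\subseteq\R^I$, satisfies $M\bar p+L\hat f\geq0$, and has entries
$\geq-O(t)$. For a large constant $\mu$, it follows from \eqref{eq:slater}
that $\bar p+\mu tp^0\in\cone P$. This vector is within $O(t)$ of $x$.

Conversely, let $p\in P$, and choose $\hat f\geq0$ with $Mp+L\hat f\geq0$.
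Again $\hat f=O(1)$. The vector $p+t\Psi(\hat f,0)$ meets all conditions of
$\mathcal D_t$, except that its $p$-part is only $\geq-O(t)$. Adding
$\mu tx^t$ for a large constant $\mu$ repairs this, and gives a vector of
$\mathcal D_t$ within $O(t)$ of $p$. All constants are independent of $x$, $p$
and $t$. After normalization, we obtain $d_H(\NE(B(t)),P\times Q)=O(t)$.

\emph{Step 5: lexicographic equilibria.} By Step~3, the first stage for
$(B_1,B_2)$ leaves the cones $\mathcal D_0$ and $\mathcal A_0$. By
\eqref{eq:proper}, we have $f=0$ on $\mathcal D_0$ and $g=0$ on
$\mathcal A_0$. Also, $(L')\tp u\leq0$ on $\mathcal D_0$ and $L\tp w\leq0$ on
$\mathcal A_0$. The second stage has the payoff
\[
x\tp B_2y=u\tp M'q-w\tp Mp .
\]
Every $p\in P$ lies in $\mathcal D_0$, has $u=0$, and guarantees $0$ against
$\mathcal A_0$ by \eqref{eq:farkas}. Likewise, every $q\in Q$ lies in
$\mathcal A_0$ and guarantees $0$ against $\mathcal D_0$. So the second value
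is $0$, and $P\times Q\subseteq\LE(B_1,B_2)$.

Let $x\in\mathcal D_0$ be optimal in the second stage. Playing it against
$q^0$ gives $0\geq u\tp M'q^0\geq u\tp(M'q^0+L'g^0)$, so $u=0$. Thus
$(H_2p,\xi)=0$, and $x=p\in\ker H$. For every $w\geq0$ with $L\tp w\leq0$, the
vector $(0,0,w,(-L\tp w,0)_{\leq})$ lies in $\mathcal A_0$, so $w\tp Mp\geq0$.
By \eqref{eq:farkas}, $x\in P$.

Let $y\in\mathcal A_0$ be optimal in the second stage. Playing it against
$p^0$ gives $0\geq w\tp Mp^0\geq w\tp(Mp^0+Lf^0)$, so $w=0$. Thus $z=0$ and
$\lambda=0$, and $y=q\in\ker H'$. For every $u\geq0$ with $(L')\tp u\leq0$,
the vector $\mu p^0+\Psi(0,u)$ lies in $\mathcal D_0$ when $\mu$ is large, so
$u\tp M'q\geq0$. By \eqref{eq:farkas} for $Q$, $y\in Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Proposition~\ref{prop:invariant} gives (a)$\Rightarrow$(e),
Lemma~\ref{lem:pencil} gives (e)$\Rightarrow$(d), and Remark~\ref{rem:realize}
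with $d=2$ gives (d)$\Rightarrow$(b). The implications (b)$\Rightarrow$(a) and
(d)$\Rightarrow$(c) are clear. Finally, the optimal strategy sets of a real
game form an admissible pair by Proposition~\ref{prop:invariant}, so
Lemma~\ref{lem:closed} gives (c)$\Rightarrow$(e).
\end{proof}

\end{document}
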